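\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathbf{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\mi}{\models^{\I}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\shuf}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\num}[1]{\ulcorner #1\urcorner}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\triple}[3]{\{#1\}\;#2\;\{#3\}}
\newcommand{\Skip}{\mathtt{skip}}
\newcommand{\If}[3]{\mathtt{if}\ #1\ \mathtt{then}\ #2\ \mathtt{else}\ #3}
\newcommand{\Loop}[2]{\mathtt{loop}\ #1\ \mathtt{do}\ #2}

\begin{document}
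\begin{frontmatter}

\title{Short Proofs for Belief Hoare Logic: Soundness, and Relative
Completeness When Straight-Line Runs Have Names}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the soundness and relative completeness of the belief
Hoare logic (BHL) of Kawamoto, Sato, and Suenaga, for all of its programs and
assertions. The proofs rest on one fact: an execution of any length acts on
every epistemic formula as a single substitution. The rule for parallel
composition then follows by swapping independent steps, and one explicit
formula expresses the weakest precondition of any program. As in the original
proofs, worlds record executions faithfully, commands do not reinterpret
predicates, and test counters are known. Completeness also needs terms that
name the states of a straight-line run. Such terms exist for integer data,
which the original proof assumes. They exist for arbitrary data, including
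reals, when the function symbols are closed under primitive recursive
definitions. We show that this requirement cannot simply be dropped.
\end{abstract}

\begin{keyword}
program logic \sep epistemic logic \sep relative completeness \sep
Kripke model \sep statistical hypothesis testing
\end{keyword}

\end{frontmatter}

\section{Introduction}

What an analyst may conclude from a hypothesis test depends on what she knew
beforehand and on which other tests she has run. Kawamoto, Sato, and
Suenaga~\cite{KSS} introduced \emph{belief Hoare logic} (BHL) to make these
dependencies checkable. Its assertions contain a knowledge modality, and its
programs include tests, loops, and parallel composition. Their main result is
that BHL is sound and relatively complete.

Two features make this harder than the classical result. First, a possible
world records an entire execution, so different schedules of a parallel program
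lead to worlds that the analyst can tell apart. Second, the truth of an
assertion depends on a whole class of worlds, and not just on the current
memory.

In this paper, we handle both features with one lemma. A program reads only
what the analyst can see. An execution therefore moves all indistinguishable
worlds in lockstep, and its effect on any formula is a substitution. Moreover,
\emph{any} terms that denote the final values will serve in this substitution,
provided that they mention only variables whose values the analyst knows.

\subsection{Contributions}

We use the class of Kripke models on which the proofs in~\cite{KSS} rely,
spelled out in Definition~\ref{def:model}. For these models we obtain the
following.
\begin{itemize}
\item We prove that BHL is sound for every signature
(Theorem~\ref{thm:sound}).
\item We prove that BHL is relatively complete for every signature in which
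straight-line runs have names (Theorem~\ref{thm:complete}). This covers integer
data with arithmetic, and arbitrary data when the signature is closed under
primitive recursive definitions (Proposition~\ref{prop:names}). The rules are
unchanged, and quantifiers range only over integer tuples and stay outside the
modality.
\item We give a signature for which relative completeness fails
(Proposition~\ref{prop:fail}). Thus every proof must assume something about the
signature.
\end{itemize}

\subsection{Relation with the Original Proof}

The only earlier proof that we know is in \cite[Appendices B.2--B.5]{KSS}. It
uses nine lemmas and an expressiveness proposition. Ours uses three short
lemmas and an expressiveness proposition. The savings are as follows.
\begin{itemize}
\item The original makes four inductions on formulas: one for each kind of
command and one for parallel composition. We make one (Lemma~\ref{lem:subst}).
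For a single command, that lemma and its treatment of the modality come from
\cite[Appendix B.4]{KSS}. We extend it to whole executions and to arbitrary
terms denoting their results.
\item The original reaches the parallel rule through seven lemmas that split,
replay, and recombine executions. We check that two independent steps commute
(Lemma~\ref{lem:par}).
\item The original builds weakest preconditions by induction on programs. We
write down one formula for all programs (Proposition~\ref{prop:wp}).
\end{itemize}
We also avoid two steps in the original treatment of loops that do not hold in
general; see Section~\ref{sub:signature}.

\subsection{Related Work}

\emph{Relative completeness} is due to Cook~\cite{Cook}. Our final induction on
programs is the usual one, and so is the idea of quantifying over a coded run;
see Winskel~\cite[Chapter~7]{Winskel}. Wand~\cite{Wand} showed that Hoare logic
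can be incomplete over a poor structure. Proposition~\ref{prop:fail} is an
example of that kind.

\emph{Trace semantics} describes a program by words of assignments and guards,
as in dynamic logic~\cite{HKT}, with shuffle for
parallelism (e.g.,~\cite{Staden}). Exchanging independent steps goes back at
least to Lipton~\cite{Lipton} and Mazurkiewicz~\cite{Maz}. Hoare observed that
disjoint parallel programs may be run sequentially; see the survey~\cite{AO}.
Lemma~\ref{lem:subst} lets us use these ideas although BHL's worlds remember
the order of steps.

\emph{Computation over abstract structures} describes a reachable state by
terms in the initial state, following Engeler~\cite{Engeler}. Our naming
condition is a variant of the term evaluation property of Tucker and
Zucker~\cite{TZ}.

\emph{Epistemic program logics} include that of Belardinelli et
al.~\cite{BBMR}, who give weakest preconditions for loop-free programs under
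perfect recall. Their programs may read variables that an agent cannot see, and
they use announcements where substitution suffices for BHL. BHL itself
underlies the tools StatWhy~\cite{StatWhy} and Why3-py~\cite{Why3py}.

\subsection{Plan of the Paper}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:example} shows
the idea on an example. Sections~\ref{sec:model}--\ref{sec:assert} recall the
models, programs, and assertions. Section~\ref{sec:bhl} gives the rules and
states the theorems. Section~\ref{sec:discuss} compares our hypotheses with
those of~\cite{KSS}, and Section~\ref{sec:conclude} concludes. All proofs are
in \ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

For sets $X,Y$ of words, $XY$ is their concatenation and $X^*$ is the Kleene
star. The \emph{shuffle} $X\shuf Y$ consists of all interleavings of a word of
$X$ with a word of $Y$. We write $\phi[\bar u/\bar x]$ for simultaneous,
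capture-avoiding substitution, and likewise for terms.

Data values include Booleans, integers, reals, lists, and distributions. The
\emph{signature} $\mathsf{Fsym}$ consists of function symbols, each denoting a
fixed total function. All that matters here about a hypothesis test $A$ is that
a symbol $f_A$ gives its $p$-value on a dataset.

We fix a typing environment $\Gamma$ and omit it from the notation. All worlds,
programs, and formulas are well typed. In particular, guards evaluate to true
or false, and the typing side conditions of BHL's axioms hold.

\section{Illustrating Example}
\label{sec:example}

\begin{example}[Parallel and repeated tests]
For $b=1,2$, let $c_b$ be the test command $\alpha_b:=f_{A_b}(y_b)$, which also
increments a counter $h_b$. The program $c_1\|c_2$ has the executions $c_1c_2$
and $c_2c_1$, and they end in different worlds. Yet a formula $\phi$ holds
after either one exactly when
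\[
\phi[f_{A_1}(y_1)/\alpha_1,\ f_{A_2}(y_2)/\alpha_2,\
      (h_1+1)/h_1,\ (h_2+1)/h_2]
\]
held before it. So no formula can detect the schedule.

Now consider a program that discards outliers until a test succeeds:
\[
\Loop{\alpha\ge 0.05}{\bigl(y:=\mathsf{trim}(y);\ \alpha:=f_A(y)\bigr)}.
\]
Integers cannot code all possible final datasets, since these contain reals.
But the final dataset is determined by the initial one and the sequence of
executed commands, and integers can code that sequence. Our weakest
precondition quantifies over such codes.
\end{example}

\section{Model}
\label{sec:model}

\subsection{Variables and Commands}

There are finitely many variables, each either \emph{observable} or
\emph{invisible}. The invisible ones include an integer \emph{history variable}
$h_{y,A}$ for each dataset variable $y$ and test $A$. We call the observable
variables and the history variables \emph{public}, and list them as
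$\bar x=(x_1,\dots,x_d)$. The remaining variables are \emph{hidden}. A
\emph{store} is a tuple of values for $\bar x$.

There are three kinds of \emph{command} $c$. Each has an \emph{update}
$\bar u_c$, the tuple of terms giving the new values of $\bar x$:
\[
\begin{array}{lll}
\text{no operation} & \Skip & \bar u_c=\bar x,\\
\text{ordinary assignment} & v:=e & \bar u_c=\bar x[e/v],\\
\text{test} & v:=f_A(y) &
  \bar u_c=\bar x[f_A(y)/v,\ (h_{y,A}+1)/h_{y,A}].
\end{array}
\]
Here $v$, $y$, and all variables of the term $e$ are observable.

\subsection{States and Possible Worlds}

A \emph{state} $(m,a,H)$ consists of a memory $m$ giving values to all
variables, the latest action $a$ (a command or a sampling), and a history $H$
giving the multiset of tests applied to each dataset. A \emph{world} $w$ is a
nonempty finite sequence of states. Terms are evaluated in its last memory,
whose public part is the store $\st(w)$.

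Suppose that $w$ ends in $(m,a,H)$. The world $w\cdot c$ is $w$ followed by
$(m',c,H')$, where $m'$ gives $\bar x$ the value of $\bar u_c$ in $m$ and agrees
with $m$ on hidden variables. We have $H'=H$, except that a test $v:=f_A(y)$
adds $A$ to $H(m(y))$.

Two worlds are \emph{indistinguishable} if they become equal when the invisible
variables are erased from every state.

\subsection{Kripke Model}

\begin{definition}[Model]\label{def:model}
A \emph{model} is a nonempty set $\W$ of worlds with an interpretation $V_w$ of
the predicate symbols for each $w\in\W$. Equality and integer order have their
usual meanings. For every command $c$ we require:
\begin{itemize}
\item[(M1)] $\W$ is closed under $w\mapsto w\cdot c$, and every world in $\W$ of
length at least two whose last action is $c$ equals $w\cdot c$ for some
$w\in\W$;
\item[(M2)] $V_{w\cdot c}=V_w$ for all $w\in\W$.
\end{itemize}
We also require:
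\begin{itemize}
\item[(M3)] indistinguishable worlds in $\W$ agree on the history variables,
and hence have the same store.
\end{itemize}
We write $[w]$ for the set of worlds in $\W$ indistinguishable from $w$.
\end{definition}

Section~\ref{sub:models} locates each of these conditions in~\cite{KSS}.

\section{The Programming Language}
\label{sec:prog}

\subsection{Syntax}

Programs are generated by
\[
C ::= c \mid C;C \mid C\|C \mid \If{e}{C}{C} \mid \Loop{e}{C},
\]
where a guard $e$ is a Boolean term in observable variables. In $C_1\|C_2$,
neither component may assign to an observable variable that occurs in the
other.

\subsection{Semantics}

We restate the operational rules of \cite[Figure~1]{KSS} with a label on each
step. A \emph{label} $\ell$ is a command or a guard outcome $e$ or $\neg e$. Let
$\done$ mark termination, and identify $\done;C$, $\done\|C$, and $C\|\done$
with $C$. Writing $L$ for $\Loop{e}{C_1}$, the basic steps are
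\begin{gather*}
c\step{c}\done,\qquad L\step{e}C_1;L,\qquad L\step{\neg e}\done,\\
\If{e}{C_1}{C_2}\step{e}C_1,\qquad \If{e}{C_1}{C_2}\step{\neg e}C_2 .
\end{gather*}
Each step $C\step{\ell}C'$ also yields
\[
C;D\step{\ell}C';D,\qquad C\|D\step{\ell}C'\|D,\qquad D\|C\step{\ell}D\|C'.
\]
The set $T(C)$ of \emph{traces} of $C$ consists of the words labelling paths
from $C$ to $\done$.

Every label $\ell$ has a \emph{condition} $g_\ell$ and an update $\bar u_\ell$.
A command has condition $\mathit{true}$. A guard outcome is its own condition
and has update $\bar x$. For a store $s$, we let $s\cdot\ell$ be the value of
$\bar u_\ell$ at $s$ if $g_\ell$ holds at $s$, and leave it undefined otherwise.
For a guard outcome $\ell$, we let $w\cdot\ell=w$ if $g_\ell$ holds at $\st(w)$,
and leave it undefined otherwise. Words act one label at a time, from left to
right. By construction,
\begin{equation}\label{eq:store}
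\st(w\cdot t)=\st(w)\cdot t ,
\end{equation}
where either side is defined exactly when the other is. The results of running
$C$ from $w$ are
\[
\sem{C}(w)=\{\,w\cdot t\mid t\in T(C)\text{ and }w\cdot t\text{ is defined}\,\}.
\]

\section{Assertion Language}
\label{sec:assert}

\subsection{Syntax and Semantics}

Assertion terms are built with $\mathsf{Fsym}$ from all the variables above and
from \emph{logical variables} $i,j,\dots$, which range over finite tuples of
integers. Formulas are built from atoms $\eta(u_1,\dots,u_n)$ using $\neg$,
$\land$, $\K$, and $\forall i$, with no quantifier inside $\K$. The statistical
belief modalities of~\cite{KSS} are abbreviations for such formulas. A guard $e$
is read as the formula $e=\mathtt{true}$.

As in~\cite{KSS}, the language has integer arithmetic and access to the entries
of a tuple. We write $i[j]$ for the $j$th entry, counted from $0$, with value
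$0$ out of range. We quantify over an integer by using entry $0$ of a tuple.

Let $\I$ assign values to the logical variables. An atom holds at $w$ if the
tuple of values of its arguments lies in $V_w(\eta)$. Connectives and
quantifiers are classical, and
\[
w\mi\K\phi\quad\text{iff}\quad w'\mi\phi\text{ for all }w'\in[w].
\]
A set of worlds satisfies $\phi$ if all its members do. We write $\models\phi$
if $\phi$ holds for all models, worlds, and $\I$.

\subsection{Names for Straight-Line Runs}

\begin{definition}[Naming condition]\label{def:names}
The signature satisfies (N) if, for every finite set $B$ of commands, there is
a tuple of terms $\bar r(\bar x,i,j)$ with the following property. For every
store $s$ and all $c_1,\dots,c_k\in B$, some integer tuple $n$ satisfies
\[
\bar r(s,n,j)=s\cdot c_1\cdots c_j\qquad(0\le j\le k).
\]
\end{definition}

This condition says nothing about guards, loops, termination, or knowledge.

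\begin{prop}\label{prop:names}
Condition {\rm(N)} holds in each of the following cases.
\begin{enumerate}
\item[\rm(a)] All public variables take integer values.
\item[\rm(b)] The data are arbitrary, and $\mathsf{Fsym}$ is closed under
primitive recursive definitions, that is, under composition, definition by
cases, and simultaneous recursion on a natural number. In particular, this is
so if every total function has a symbol.
\end{enumerate}
\end{prop}
See \ref{app:names} for the proof.

\section{Belief Hoare Logic}
\label{sec:bhl}

\subsection{Hoare Triples}

A triple $\triple{\psi}{C}{\phi}$ is \emph{valid} if $w\mi\psi$ implies
$\sem{C}(w)\mi\phi$, for all models, worlds $w$, and $\I$.

\subsection{Inference Rules}

The axioms \textsc{Skip}, \textsc{UpdVar}, and \textsc{Hist} of~\cite{KSS} are
the three instances of the scheme
\[
\triple{\phi[\bar u_c/\bar x]}{c}{\phi}.
\]
The rules are as follows.
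\begin{gather*}
\frac{\triple{\psi}{C_1}{\theta}\quad\triple{\theta}{C_2}{\phi}}
     {\triple{\psi}{C_1;C_2}{\phi}}\ \textsc{Seq}
\qquad
\frac{\triple{\psi}{C_1;C_2}{\phi}}
     {\triple{\psi}{C_1\|C_2}{\phi}}\ \textsc{Par}
\\[1ex]
\frac{\triple{\psi\land e}{C_1}{\phi}\quad
      \triple{\psi\land\neg e}{C_2}{\phi}}
     {\triple{\psi}{\If{e}{C_1}{C_2}}{\phi}}\ \textsc{If}
\qquad
\frac{\triple{\theta\land e}{C}{\theta}}
     {\triple{\theta}{\Loop{e}{C}}{\theta\land\neg e}}\ \textsc{Loop}
\\[1ex]
\frac{\models\psi\to\psi'\quad\triple{\psi'}{C}{\phi'}\quad
      \models\phi'\to\phi}
     {\triple{\psi}{C}{\phi}}\ \textsc{Conseq}
\end{gather*}

\subsection{Soundness and Relative Completeness}

In both theorems, validity refers to the models of Definition~\ref{def:model}.

\begin{thm}[Soundness]\label{thm:sound}
For any signature, BHL derives only valid triples.
\end{thm}
See \ref{app:sound} for the proof.

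\begin{thm}[Relative completeness]\label{thm:complete}
Suppose that the signature satisfies {\rm(N)}, as it does in both cases of
Proposition~\ref{prop:names}. Then BHL derives all valid triples, where valid
assertions may be used as premises of \textsc{Conseq}.
\end{thm}
See \ref{app:complete} for the proof.

\section{Discussion}
\label{sec:discuss}

The theorems in~\cite{KSS} are stated without listing (M1)--(M3) or (N). We
explain here how that paper depends on them.

\subsection{Conditions on Models}
\label{sub:models}

Condition (M1) is used in the modal cases of \cite[Appendix B.4]{KSS}, where a
state is appended to, or removed from, an indistinguishable world.

Condition (M2) is used in the atomic case for assignments in the same appendix.
It is needed: a nullary predicate $\eta$ that held exactly when $v=0$ would
falsify the axiom $\triple{\eta}{v:=1}{\eta}$. A predicate that inspects a public
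variable must therefore take it as an argument. Thus $y$ counts as an argument
of the $p$-value predicate $\nu_{y,A}$ of~\cite{KSS}. The sampling predicates
depend only on past samplings, so they satisfy (M2) as they stand.

Condition (M3) follows from the requirement in \cite[Section~5.2]{KSS} that the
history variables be determined by the test history and the datasets, both of
which are observable.

\subsection{The Condition on the Signature}
\label{sub:signature}

In \cite[Section~5.1]{KSS}, $\mathsf{Fsym}$ comprises all function symbols. If
this means that every function has a symbol, then
Proposition~\ref{prop:names}(b) applies. Theorem~\ref{thm:complete} then holds
for all data types with no further hypothesis.

The loop case in \cite[Appendix B.5]{KSS} instead takes the values of the
variables to be integers. This is case (a), and it excludes real-valued
datasets. That argument also replaces hidden variables by their values, which
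can change the truth of a formula. Indeed, if $\mu=0$ holds but is not known,
then $\K(\mu=0)$ is false while $\K(0=0)$ is true. We substitute only for public
variables.

If one reads $\mathsf{Fsym}$ as an arbitrary signature over arbitrary data, the
completeness statement is false.

\begin{prop}\label{prop:fail}
There is a signature, with integer arithmetic and real-valued data, for which
some valid triple is not derivable.
\end{prop}
See \ref{app:fail} for the proof. The two theorems do not depend on it.

\section{Conclusion}
\label{sec:conclude}

In models satisfying (M1)--(M3), an execution acts on assertions by
substitution. This gives the soundness of BHL and, under (N), its relative
completeness. The modality is analyzed only once, in Lemma~\ref{lem:subst}.
That lemma depends on programs reading only observable variables, so a language
that samples from a hidden population during execution would need a further
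argument.

\appendix
\section{Proofs for Technical Results}
\label{sec:proofs}

\subsection{Proof for the Naming Condition}
\label{app:names}

\begin{proof}[Proof of Proposition~\ref{prop:names}]
(a) Take $\bar r=(i[dj],\dots,i[dj+d-1])$, and let $n$ be the concatenation of
the $k+1$ stores.

(b) Number the commands in $B$, and let $n$ list the numbers of
$c_1,\dots,c_k$. Put $\bar r(s,i,j)=s$ for $j\le0$. For $j\ge0$, put
$\bar r(s,i,j+1)=\bar r(s,i,j)\cdot c$, where $c$ is the command numbered
$i[j]$, or $\Skip$ if there is none. This is a simultaneous recursion whose step
chooses among the finitely many updates $\bar u_c$.
\end{proof}

\subsection{Basic Results on Operational Semantics}

Let $Q(C)$ consist of $C$, $\done$, and all programs reachable from $C$ by
labelled steps.

\begin{lem}[Traces]\label{lem:traces}
The set $Q(C)$ is finite. Moreover, $T(c)=\{c\}$ and
\begin{align*}
T(C_1;C_2)&=T(C_1)\,T(C_2),\\
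T(C_1\|C_2)&=T(C_1)\shuf T(C_2),\\
T(\If{e}{C_1}{C_2})&=e\,T(C_1)\,\cup\,(\neg e)\,T(C_2),\\
T(\Loop{e}{C_1})&=(e\,T(C_1))^*\,(\neg e).
\end{align*}
\end{lem}

\begin{proof}
By the rules, a path from $C_1;C_2$ to $\done$ finishes $C_1$ and then $C_2$. A
path from $C_1\|C_2$ interleaves paths of the two components, and a path from a
conditional begins by selecting a branch. For $L=\Loop{e}{C_1}$, we get
$T(L)=\{\neg e\}\cup e\,T(C_1)\,T(L)$, which gives the last equation by induction
on the length of a word.

Finiteness follows by induction on $C$. Let $D_b$ range over $Q(C_b)$. Apart
from $C$ and $\done$, a member of $Q(C)$ has the form $D_1;C_2$ or $D_2$ for a
sequence, $D_1\|D_2$ for a parallel composition, $D_1$ or $D_2$ for a
conditional, and $D_1;L$ for a loop $L$.
\end{proof}

\begin{lem}[Executions are substitutions]\label{lem:subst}
Let $t$ be a word of labels and $\bar u$ a tuple of terms without hidden
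variables. Suppose that
\begin{equation}\label{eq:hyp}
w\cdot t\text{ is defined, and the value of $\bar u$ at $w,\I$ is }
\st(w\cdot t).
\end{equation}
Then, for every formula $\phi$,
\[
w\cdot t\mi\phi\quad\text{iff}\quad w\mi\phi[\bar u/\bar x].
\]
\end{lem}

\begin{proof}
All worlds in $[w]$ have the same store by (M3). By \eqref{eq:store}, and since
$\bar u$ has no hidden variables, \eqref{eq:hyp} holds for every $w'\in[w]$ in
place of $w$. We claim that
\begin{equation}\label{eq:class}
[w\cdot t]=\{\,w'\cdot t\mid w'\in[w]\,\}.
\end{equation}
It suffices to treat one label. A guard outcome that holds at $w$ fixes every
world in $[w]$. A command $c$ computes the new observable values and the new
history from observable data, so $w'\in[w]$ implies $w'\cdot c\in[w\cdot c]$.
Conversely, a world in $[w\cdot c]$ has length at least two and last action $c$.
By (M1) it is $w'\cdot c$ for some $w'\in\W$, and deleting the last states shows
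that $w'\in[w]$.

Rename the bound variables of $\phi$ so that they do not occur in $\bar u$. We
argue by induction on $\phi$, for all $w$ and $\I$ satisfying \eqref{eq:hyp}.

Since $t$ changes no hidden variable, any term $u'$ has the same value at
$w\cdot t$ as $u'[\bar u/\bar x]$ has at $w$. Also $V_{w\cdot t}=V_w$ by (M2).
This settles atoms. The cases $\neg$ and $\land$ are immediate. So is
$\forall i$, because changing $\I(i)$ preserves \eqref{eq:hyp}. Finally,
\begin{align*}
w\cdot t\mi\K\phi
&\ \text{ iff }\ w'\cdot t\mi\phi\text{ for all }w'\in[w]
  &&\text{(by \eqref{eq:class})}\\
&\ \text{ iff }\ w'\mi\phi[\bar u/\bar x]\text{ for all }w'\in[w]
  &&\text{(by induction)}\\
&\ \text{ iff }\ w\mi(\K\phi)[\bar u/\bar x].&&\qedhere
\end{align*}
\end{proof}

\subsection{Parallel Compositions}

\begin{lem}\label{lem:par}
For all $w$, $\I$, and $\phi$, we have $\sem{C_1\|C_2}(w)\mi\phi$ iff
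$\sem{C_1;C_2}(w)\mi\phi$.
\end{lem}

\begin{proof}
Let $\ell_1$ and $\ell_2$ be labels from $C_1$ and $C_2$. The condition of a
label, and the value that it assigns to an observable variable, depend only on
the observable variables occurring in it. Neither label assigns to such a
variable of the other. Their only further effect on a store is to add $1$ to
history variables, and these additions commute. Hence
$s\cdot\ell_1\ell_2=s\cdot\ell_2\ell_1$ for every store $s$, with both sides
defined or neither.

Let $t$ be an interleaving of $t_1\in T(C_1)$ and $t_2\in T(C_2)$. Such swaps of
adjacent labels turn $t$ into $t_1t_2$. By \eqref{eq:store}, $w\cdot t$ is
defined exactly when $w\cdot t_1t_2$ is, and the two worlds then have the same
store. Composing the updates along $t$ gives a tuple $\bar u$ of terms in
$\bar x$ whose value at $w$ is this store. Applying Lemma~\ref{lem:subst} twice,
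we obtain
\[
w\cdot t\mi\phi\quad\text{iff}\quad w\mi\phi[\bar u/\bar x]
\quad\text{iff}\quad w\cdot t_1t_2\mi\phi .
\]
Since $t_1t_2$ is itself an interleaving, Lemma~\ref{lem:traces} gives both
directions.
\end{proof}

\subsection{Proof for BHL's Soundness}
\label{app:sound}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
The axioms are valid by Lemma~\ref{lem:subst} with $t=c$ and $\bar u=\bar u_c$.
Validity is preserved by \textsc{Par} by Lemma~\ref{lem:par}, by \textsc{Seq}
and \textsc{If} by Lemma~\ref{lem:traces}, and by \textsc{Conseq} by definition.
For \textsc{Loop}, a terminating run has a trace
$e\,t_1\cdots e\,t_n\,(\neg e)$ with each $t_j\in T(C)$. The premise carries
$\theta$ across each block $e\,t_j$. The last label leaves the world unchanged
and guarantees $\neg e$.
\end{proof}

\subsection{Proof for BHL's Relative Completeness}
\label{app:complete}

\begin{prop}[Expressiveness]\label{prop:wp}
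Assume {\rm(N)}. For each program $C$ and formula $\phi$, there is a formula
$F(C,\phi)$ such that, for all models, worlds $w$, and $\I$,
\[
w\mi F(C,\phi)\quad\text{iff}\quad\sem{C}(w)\mi\phi .
\]
\end{prop}

\begin{proof}
Give the members $D$ of $Q(C)$ distinct numbers $\num{D}$. Take $\bar r$ from
(N) for the commands of $C$ together with $\Skip$. Let $i,q,k,j$ be fresh logical
variables, with $k,j$ integers, and write $\bar r_j$ for $\bar r(\bar x,i,j)$.
Define
\[
F(C,\phi)\ =\ \forall i\,\forall q\,\forall k.\
   \bigl(\Run\to\phi[\bar r_k/\bar x]\bigr),
\]
where $\Run$ is the conjunction of
\[
k\ge0,\qquad q[0]=\num{C},\qquad q[k]=\num{\done},\qquad \bar r_0=\bar x,
\]
and
\[
\forall j.\ \Biggl(0\le j<k\ \to\bigvee_{D\step{\ell}D'}
\left(\begin{array}{l}
q[j]=\num{D}\ \land\ q[j+1]=\num{D'}\ \land{}\\
g_\ell[\bar r_j/\bar x]\ \land\ \bar r_{j+1}=\bar u_\ell[\bar r_j/\bar x]
\end{array}\right)\Biggr).
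\]
The disjunction ranges over the steps with $D\in Q(C)$. It is finite, since
$Q(C)$ is finite and all labels come from $C$. No quantifier has been placed
inside $\K$, so $F(C,\phi)$ is a formula. Fix $w$ and $\I$.

Suppose that $\sem{C}(w)\mi\phi$, and take values of $i,q,k$ for which $\Run$
holds at $w$. Choose a true disjunct for each $0\le j<k$. These steps form a path
from $C$ to $\done$, with a trace $t=\ell_1\cdots\ell_k\in T(C)$. By induction on
$j\le k$, the store $\st(w)\cdot\ell_1\cdots\ell_j$ is defined and is the value of
$\bar r_j$. Thus $w\cdot t\in\sem{C}(w)$, so $w\cdot t$ satisfies $\phi$, and
$\bar r_k$ denotes $\st(w\cdot t)$. Lemma~\ref{lem:subst} gives
$\phi[\bar r_k/\bar x]$ at $w$.

Conversely, suppose that $w\mi F(C,\phi)$. Let $t\in T(C)$ be such that
$w\cdot t$ is defined. Let $k$ be the length of $t$, and let $q$ list the numbers
of the programs on a path from $C$ to $\done$ with trace $t$. Replacing the guard
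outcomes in $t$ by $\Skip$ does not change the successive stores. Hence (N)
supplies a value of $i$ for which $\bar r_0,\dots,\bar r_k$ denote these stores.
With these values $\Run$ holds at $w$, and therefore so does
$\phi[\bar r_k/\bar x]$. Lemma~\ref{lem:subst} gives $w\cdot t\mi\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
We show by induction on $C$ that every valid triple $\triple{\psi}{C}{\phi}$ is
derivable. We use Lemma~\ref{lem:traces} and Proposition~\ref{prop:wp}
throughout.
\begin{itemize}
\item Case $C=c$. Lemma~\ref{lem:subst} gives
$\models\psi\to\phi[\bar u_c/\bar x]$. Apply \textsc{Conseq} to the axiom.

\item Case $C=C_1;C_2$. Let $\theta=F(C_2,\phi)$. The triples
$\triple{\psi}{C_1}{\theta}$ and $\triple{\theta}{C_2}{\phi}$ are valid, hence
derivable. Apply \textsc{Seq}.

\item Case $C=C_1\|C_2$. By Lemma~\ref{lem:par}, $\triple{\psi}{C_1;C_2}{\phi}$
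is valid. The previous case derives it from the induction hypotheses for $C_1$
and $C_2$. Apply \textsc{Par}.

\item Case $C=\If{e}{C_1}{C_2}$. The triples $\triple{\psi\land e}{C_1}{\phi}$
and $\triple{\psi\land\neg e}{C_2}{\phi}$ are valid, hence derivable. Apply
\textsc{If}.

\item Case $C=\Loop{e}{C_1}$. Let $\theta=F(C,\phi)$, so that
$\models\psi\to\theta$. Since $\neg e\in T(C)$, we have
$\models(\theta\land\neg e)\to\phi$. Since $e\,T(C_1)\,T(C)\subseteq T(C)$, the
triple $\triple{\theta\land e}{C_1}{\theta}$ is valid, hence derivable. Apply
\textsc{Loop} and then \textsc{Conseq}.\qedhere
\end{itemize}
\end{proof}

\subsection{A Signature for Which Completeness Fails}
\label{app:fail}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Besides the integer operations, take only the real constant $0$, the function
$\dec(z)=z-\sqrt2$, and the Boolean function $z\ne0$. Let equality be the only
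predicate that accepts reals. The variables are reals $z_1,z_2$ and an integer
$n$, all observable. Put
\begin{align*}
C_1&=\Loop{z_1\ne0}{(z_1:=\dec(z_1);\ n:=n+1)},\\
C_2&=\Loop{n\ne0}{(z_2:=\dec(z_2);\ n:=n-1)},
\end{align*}
and let $\psi$ be $z_1=z_2\land n=0$. The triple $\triple{\psi}{C_1;C_2}{z_2=0}$
is valid, because the second loop runs as many times as the first.

A derivation of it would end with \textsc{Seq} followed by uses of
\textsc{Conseq}. By Theorem~\ref{thm:sound}, some formula $\theta$ would then make
both $\triple{\psi}{C_1}{\theta}$ and $\triple{\theta}{C_2}{z_2=0}$ valid. Consider
the model generated by commands from all initial states, with a constant
valuation. There $[w]=\{w\}$, so for a given $\I$ truth depends only on the store
$(z_1,z_2,n)$.

Let $N$ exceed the number of occurrences of $\dec$ in $\theta$. Running $C_1$
from $(N\sqrt2,N\sqrt2,0)$ shows that $\theta$ holds at $s=(0,N\sqrt2,N)$. Let
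$s'=(0,(N+1)\sqrt2,N)$. The real terms of $\theta$ that contain $z_2$ are
$\dec^a(z_2)$ with $a<N$. At both $s$ and $s'$, they denote positive multiples of
$\sqrt2$, distinct for distinct $a$. They thus differ from all integers and from
all other real terms, whose values are at most $0$. Every other term has the same
value at $s$ and $s'$. So the atoms of $\theta$ agree at $s$ and $s'$ under every
$\I$, and $\theta$ holds at $s'$. But $C_2$ run from $s'$ ends with $z_2=\sqrt2$,
a contradiction.
\end{proof}

\end{document}
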